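# WHEN DOES MOMENTUM SURVIVE A DISCONTINUOUS FRAME?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vector transport by parallelization stores momentum as coordinates in an orthonormal frame. On many manifolds every frame is discontinuous, and standard numerical constructions create discontinuities even where topology does not require them. This paper determines which discontinuities are harmless for RAMSGrad with constant momentum. Suppose that the frame jumps by an orthogonal map $Q$ across a smooth hypersurface with normal $\nu$. On a compact manifold, the method approaches stationarity for all momentum parameters and all nondegenerate smooth finite sums if and only if $\nu$ is an eigenvector of $Q+Q^T$ at every point of the hypersurface. When this holds, the Euclidean rate $O(\log T/\sqrt T)$ is retained. When it fails, the iterates can be trapped forever away from the critical points, even for a Karcher mean problem with arbitrarily small, diminishing stepsizes. The Householder frame is harmless on spheres, but admits such a trap on $\mathrm{St}(n,p)$, $2\le p\le n-2$, for every momentum parameter in $(0,1)$. A delayed sign rule restores convergence.

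## 1 INTRODUCTION

Many learning tasks constrain their parameters to a Riemannian manifold $\mathcal M$, such as a sphere or a set of matrices with orthonormal columns. Training then amounts to solving

$$\min_{x\in\mathcal M}\Big\{F(x)=\frac1N\sum_{i=1}^N f_i(x)\Big\} \tag{1}$$

from sampled gradients. A method with momentum must combine gradients from different tangent spaces, and therefore needs a way to identify these spaces.

In Euclidean space, Reddi et al. (2018) showed that Adam can fail to converge and introduced AMSGrad. Chen et al. (2019) obtained the rate $O(\log T/\sqrt T)$ for its squared gradient norm, and Alacaoglu et al. (2020) proved its regret bound without letting the momentum parameter decay. On manifolds, Bonnabel (2013) analyzed stochastic gradient descent, and Bécigneul & Ganea (2019) extended AMSGrad to product manifolds through parallel transport. Kasai et al. (2019) and Sakai & Iiduka (2025) proved stationarity rates for adaptive methods in the case without momentum. Recently, Anonymous (2026) proposed RAdam and RAMSGrad based on vector transport by parallelization (Huang et al., 2015; 2017). This transport costs nothing in coordinates, since it simply keeps the coordinates of the momentum in a frame. Their regret bound for RAMSGrad is sublinear when the momentum parameter decays geometrically.

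Transport by parallelization is defined through a locally smooth frame, whereas the algorithm uses a frame wherever its iterates go. Lezcano-Casado (2020) discussed the topological obstruction to a global transport of this kind and worked with trivializations instead. To our knowledge, it has not been asked what stochastic momentum does when the iterates meet a discontinuity of the frame. One might expect nothing to happen, because the discontinuities have measure zero and the transport remains an isometry. We show that the outcome is decided by one algebraic condition.

The contributions are as follows:

- We prove that RAMSGrad retains its Euclidean stationarity rate when the normal of the discontinuity is an eigenvector of the symmetric part of the jump.
- We prove that the condition is necessary. Near any point where it fails, there is a geodesically strongly convex problem on which the method is trapped.
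- We decide the question for the Householder frame on every Stiefel manifold. It is harmless on $\mathrm{St}(n,p)$ exactly when $p=1$ or $p=n$.
- We show that delaying changes of frame restores the rate on every compact manifold.

Section 2 fixes the setting. Section 3 states the criterion and the repair, Section 4 treats Householder frames, and Section 5 lists what remains open. All proofs are in the appendix.

## 2 PRELIMINARIES

Operations on vectors in $\mathbb R^d$ act entrywise, and $[s]_+=\max(s,0)$. The symbol $\mathbb E_t$ denotes expectation given the samples drawn before step $t$.

### 2.1 Frames and Seams

Let $\mathcal M$ be a complete $d$-dimensional Riemannian manifold. A *frame* is a measurable family of linear isometries $B_x:\mathbb R^d\to\mathrm T_x\mathcal M$, with inverses $B_x^\flat$. Transport by parallelization from $x$ to $y$ is the map $B_yB_x^\flat$.

We call $\bar x$ a *seam point* if near $\bar x$ there are smooth frames $B^+,B^-$ and a smooth function $\rho$, with $\rho(\bar x)=0$ and $\operatorname{grad}\rho(\bar x)\neq0$, such that

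$$B=B^+\text{ on }\{\rho\ge0\},\qquad B=B^-\text{ on }\{\rho<0\}. \tag{2}$$

The *normal* and the *jump* at $\bar x$ are

$$\nu=\operatorname{grad}\rho(\bar x),\qquad Q=B^+_{\bar x}(B^-_{\bar x})^\flat .$$

The jump is an orthogonal map of $\mathrm T_{\bar x}\mathcal M$. Crossing to the positive side multiplies the momentum by $Q$, and crossing back multiplies it by $Q^T$.

### 2.2 The Householder Frame

Equip $\mathrm{St}(n,p)=\{X\in\mathbb R^{n\times p}:X^TX=I_p\}$ with the Euclidean metric. Given an orthonormal complement $X_\perp$, the matrices

$$X(e_ie_j^T-e_je_i^T)/\sqrt2\quad(i<j),\qquad X_\perp e_ie_j^T$$

form an orthonormal basis of the tangent space. As in Huang et al. (2017), we obtain $X_\perp$ from Householder reflections. For $k=1,\dots,p$, let $w$ be the $k$-th column of $P_{k-1}\cdots P_1X$, let the *pivot* $\pi_k$ be its $k$-th entry, and set

$$P_k=I-\frac{(w+\varsigma_ke_k)(w+\varsigma_ke_k)^T}{1+\varsigma_k\pi_k}. \tag{3}$$

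Then $X_\perp$ consists of the last $n-p$ columns of $P_1\cdots P_p$. The *Householder frame* uses the usual sign rule: $\varsigma_k=1$ if $\pi_k\ge0$, and $\varsigma_k=-1$ otherwise.

### 2.3 RAMSGrad

We study Algorithm 2 of Anonymous (2026) with a constant momentum parameter $\beta\in(0,1)$. Fix $\beta_2\in[0,1)$ and $\varepsilon>0$. Let $\alpha_t=\alpha t^{-b}$ and $\phi(t)=C_0t^{-a}$, where $\alpha,C_0>0$ and $a,b\in(0,1)$. Let $R$ be the exponential map or any smooth retraction. The indices $i_t$ are independent and uniform on $\{1,\dots,N\}$. Starting from $x_1$ and $m_0=v_0=s_0=0$, the method computes

$$\begin{aligned}
g_t&=B_{x_t}^\flat\operatorname{grad}f_{i_t}(x_t), & m_t&=\beta m_{t-1}+(1-\beta)g_t,\\
v_t&=\beta_2v_{t-1}+(1-\beta_2)g_t\odot g_t, & s_t&=\mathcal C_t\big(\max(s_{t-1},\sqrt{v_t})\big),\\
H_t&=\alpha_t\operatorname{diag}(s_t+\varepsilon)^{-1}, & x_{t+1}&=R_{x_t}(-B_{x_t}H_tm_t).
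\end{aligned} \tag{4}$$

If the largest and smallest entries of its argument differ by more than $\phi(t)$, the map $\mathcal C_t$ contracts all entries affinely toward the largest until this difference equals $\phi(t)$. Otherwise it does nothing.

Put $\alpha_0=\alpha_1$ and $h_t=\alpha_t/(\|s_t\|_\infty+\varepsilon)$. The sequences $H_t$ and $h_t$ are nonincreasing. As long as the sampled gradients have norm at most $G$,

$$\frac{\alpha_t}{G+\varepsilon}I\preceq h_tI\preceq H_t\preceq\frac{\alpha_t}{\varepsilon}I,\qquad \|H_t-h_tI\|\le\frac{\phi(t)}{\varepsilon}h_t. \tag{5}$$

## 3 RAMSGRAD WITH DISCONTINUOUS FRAMES

This section classifies seam points, states the convergence criterion, and gives a modification that converges on every compact manifold.

### 3.1 Classification of Seam Points

Let $\lambda=\langle Q\nu,\nu\rangle/\|\nu\|^2$. The vectors $Q\nu-\lambda\nu$ and $Q^T\nu-\lambda\nu$ are orthogonal to $\nu$ and have the same length. They are therefore opposite, or equal and nonzero, or linearly independent. Accordingly, every seam point has exactly one of three types:

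- **Transparent:** $\nu$ is an eigenvector of $Q+Q^T$.
- **Mirror:** $Q\nu=Q^T\nu$, and this vector is not parallel to $\nu$.
- **Twisted:** $\nu$, $Q\nu$ and $Q^T\nu$ are linearly independent.

The type is not determined by the size of the jump. The jump $Q=-I$ is transparent, as is every rotation when $d=2$. For $d\ge3$, a twisted jump can be arbitrarily close to the identity.

### 3.2 Convergence Analysis

The positive result uses two assumptions.

**Assumption 3.1.** *The manifold is compact. There is a smooth $\rho:\mathcal M\to\mathbb R$ with regular value $0$ such that (2) holds globally, where $B^\pm$ is smooth on a neighborhood of $\{\pm\rho\ge0\}$.*

**Assumption 3.2.** *The functions $f_i$ are smooth. At each point of the seam $S=\rho^{-1}(0)$, at least one $\operatorname{grad}f_i$ is not tangent to $S$.*

No convexity is assumed, and $F$ may have minimizers or entire valleys inside $S$.

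**Theorem 3.3 (Transparent seams).** *Suppose that Assumptions 3.1 and 3.2 hold and that every point of $S$ is transparent. For every choice of the parameters in (4), there is a constant $C$ such that, for all $T$,*

$$\sum_{t=1}^T\alpha_t\,\mathbb E\|\operatorname{grad}F(x_t)\|^2\le C\Big(1+\sum_{t=1}^T\alpha_t^2\Big). \tag{6}$$

*In particular, $b=1/2$ gives $\min_{t\le T}\mathbb E\|\operatorname{grad}F(x_t)\|^2=O(\log T/\sqrt T)$.*

*Proof.* See Appendix 6.1.3. □

The dependence on $T$ agrees with the Euclidean result of Chen et al. (2019). The constant depends on the problem and the frame, and we have not tried to make it small.

The next theorem is local and needs neither assumption.

**Theorem 3.4 (Trapping).** *Let $\bar x$ be a twisted seam point and $\beta\in(0,1)$, or a mirror seam point and $\beta\in(0,1/3)$. There are points $z_1,\dots,z_N$, a closed geodesic ball $U$ about $\bar x$, a nonempty open set $U_0\subset U$ and a number $c>0$ with the following properties. If $f_i=\frac12d(\cdot,z_i)^2$ on $U$, then:*

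1. *Each $f_i$ is smooth and geodesically strongly convex on $U$, and $F|_U$ has its minimizer in the interior of $U$.*
2. *For every $x_1\in U_0$ and every choice of $\beta_2,\varepsilon,a,b,C_0$ and $R$,*

$$\lim_{\alpha\to0}\ \mathbb P\big(x_t\in U\text{ and }\|\operatorname{grad}F(x_t)\|\ge c\text{ for all }t\ge1\big)=1. \tag{7}$$

*Proof.* See Appendix 6.2.2. □

For each fixed $\alpha$ we have $\sum_t\alpha_t=\infty$, so the failure is not caused by summable stepsizes. The seam acts as a wall that returns the iterate one step after every crossing.

Theorem 3.4 does not conflict with Corollary 3.6 of Anonymous (2026), where the momentum parameter tends to zero. It shows that the passage to constant momentum, which is valid in Euclidean space, can fail here. The construction borrows the combination of frequent small gradients and a rare large one from Reddi et al. (2018). Their example exploits the second-moment estimate, whereas ours exploits the transport of the first moment.

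**Corollary 3.5 (Exact criterion).** *Under Assumption 3.1, the following are equivalent.*

1. *Every point of $S$ is transparent.*
2. *The bound (6) holds for all parameters, initial points and problems satisfying Assumption 3.2.*
3. *For all such parameters, initial points and problems, $\inf_t\|\operatorname{grad}F(x_t)\|=0$ almost surely.*

*Proof.* See Appendix 6.2.3. □

### 3.3 Delayed Frame Switching

The trap needs both gradient noise and rapid changes of frame. The latter can be prevented by hysteresis, a standard device in hybrid control (see, for example, Mayhew et al., 2011).

Take finitely many pairs of compact sets $K_j\subset\operatorname{int}K_j'$ such that the $K_j$ cover $\mathcal M$. Let $B^j$ be a smooth frame on a neighborhood of $K_j'$. *Delayed switching* keeps the current frame $B^j$ while $x_t\in K_j'$. At the start, and whenever the iterate leaves this set, it selects an index $j$ with $x_t\in K_j$. The stored vectors $m_t,v_t,s_t$ are not converted or reset.

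**Proposition 3.6.** *Let $\mathcal M$ be compact and let the $f_i$ be smooth. The bound (6) holds (i) with delayed switching, and (ii) for an arbitrary frame when $N=1$.*

*Proof.* See Appendix 6.1.4. □

## 4 APPLICATION TO STIEFEL MANIFOLDS

**Theorem 4.1.** *Consider the Householder frame on $\mathrm{St}(n,p)$, $n\ge2$.*

1. *If $p=1$, it satisfies Assumption 3.1 and every seam point is transparent. If $p=n$, it is smooth. Theorem 3.3 applies in both cases.*
2. *If $2\le p\le n-2$, it has a twisted seam point. Hence a trap exists for every $\beta\in(0,1)$.*
3. *If $2\le p=n-1$, it has a mirror seam point. Hence a trap exists for every $\beta\in(0,1/3)$.*

*Proof.* See Appendix 6.3. □

This is the reverse of what topology suggests. A sphere of dimension other than $1$, $3$ or $7$ has no continuous frame, yet its Householder frame is harmless. Stiefel manifolds with $p\ge2$ are parallelizable (Sutherland, 1964), yet their Householder frames admit traps whenever $p<n$. Part 2 includes $\beta=0.9$ on $\mathrm{St}(40,30)$, the manifold used for joint diagonalization by Anonymous (2026). It is a worst-case statement and makes no claim about their particular objective.

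Delayed switching takes a simple form for this frame:

> Reuse the signs $\varsigma_1,\dots,\varsigma_p$ of the previous iteration. If some $\varsigma_k\pi_k<-1/2$ is encountered, restart the factorization with the usual sign rule.

For a sign vector $\varsigma$, compute the pivots with these prescribed signs. Let $K_\varsigma$ be the set where all $\varsigma_k\pi_k\ge0$, and let $K'_\varsigma$ be the set where all $\varsigma_k\pi_k\ge-1/2$. The denominators in (3) are at least $1/2$ on $K'_\varsigma$, so these sets meet the requirements of Section 3.3. Thus $p$ stored bits suffice to restore (6) for every smooth problem.

## 5 CONCLUSIONS

A smooth seam is harmless for RAMSGrad at all momentum parameters exactly when its normal is an eigenvector of the symmetric part of its jump. The Householder frame violates this condition on $\mathrm{St}(n,p)$ for $1<p<n$, and delaying its sign changes repairs the method.

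Two cases remain open. We do not know whether mirror points can cause nonconvergence for each fixed $\beta\ge1/3$. Theorem 3.3 also does not cover corners where several seams meet, although the repair in Proposition 3.6 does.

## 6 APPENDIX

### 6.1 Convergence Analysis

#### 6.1.1 Lemma 6.1

Suppose that the iterates under consideration lie in a compact set. Suppose also that the algorithm uses finitely many smooth frames, each only on a compact subset of its domain. Step $t$ is a *switch* if different members of this family are used at $x_t$ and $x_{t+1}$.

For a smooth map $\varphi$ into a Euclidean space, define

$$A_t=D\varphi(x_t)B_{x_t},\qquad \varphi_t^\sharp=\varphi(x_t)-\frac{\beta}{1-\beta}A_tH_{t-1}m_{t-1}.$$

This adapts the usual auxiliary sequence for momentum methods (Ghadimi et al., 2015; Chen et al., 2019). The value $\varphi_t^\sharp$ is known before $i_t$ is drawn, and $\|\varphi_t^\sharp-\varphi(x_t)\|\le C\alpha_t$. Put $r_t=\alpha_t^2+\operatorname{tr}(H_{t-1}-H_t)$. The trace terms are nonnegative and sum to at most $d\alpha/\varepsilon$.

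**Lemma 6.1.** *Let $\Delta_t=-\frac{\beta}{1-\beta}(A_{t+1}-A_t)H_tm_t$ at a switch, and let $\Delta_t=0$ otherwise. Then*

$$\|\varphi^\sharp_{t+1}-\varphi^\sharp_t+A_tH_{t-1}g_t-\Delta_t\|\le Cr_t,\qquad \|\Delta_t\|\le C\alpha_t\big(\|D\varphi(x_t)\|+\alpha_t\big).$$

*The constant is uniform for $\alpha$ in a bounded set.*

*Proof.* Taylor's formula gives $\varphi(x_{t+1})-\varphi(x_t)=-A_tH_tm_t+O(\alpha_t^2)$. Since $m_t-\beta m_{t-1}=(1-\beta)g_t$,

$$\varphi^\sharp_{t+1}-\varphi^\sharp_t=-A_tH_{t-1}g_t+\frac{A_t(H_{t-1}-H_t)m_t}{1-\beta}-\frac{\beta(A_{t+1}-A_t)H_tm_t}{1-\beta}+O(\alpha_t^2).$$

The second term is $O(r_t)$. Without a switch, $\|A_{t+1}-A_t\|=O(\alpha_t)$. At a switch, this norm is at most $2\|D\varphi(x_t)\|+O(\alpha_t)$, because the frames are isometries. □

#### 6.1.2 Lemma 6.2

The next lemma says that no pattern of crossings can stop a constant force at a transparent point.

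**Lemma 6.2.** *Let $\bar x$ be transparent, and let $u\in\mathrm T_{\bar x}\mathcal M$ satisfy $\langle\nu,u\rangle\ge0$. For arbitrary signs $\sigma_0,\sigma_1,\ldots\in\{\pm1\}$, put*

$$w_k=(1-\beta)\sum_{j=0}^k\beta^{k-j}\big\langle\nu,B_{\bar x}^{\sigma_k}(B_{\bar x}^{\sigma_j})^\flat u\big\rangle .$$

*Then, for every $K\ge1$,*

$$\sum_{k<K}w_k\ge\frac{1-\beta}{2}K\langle\nu,u\rangle-\frac{\beta}{1-\beta}\|\nu\|\|u\|.$$

*Proof.* Write $(Q+Q^T)\nu=2\lambda\nu$, where $|\lambda|\le1$, and let $\kappa=\frac12\langle\nu,(Q-Q^T)u\rangle$. Checking the four pairs of signs gives

$$\big\langle\nu,B_{\bar x}^{\sigma_k}(B_{\bar x}^{\sigma_j})^\flat u\big\rangle=\Big(\frac{1+\lambda}2+\frac{1-\lambda}2\sigma_k\sigma_j\Big)\langle\nu,u\rangle+\frac{\sigma_k-\sigma_j}2\kappa .$$

Let $\bar\sigma_{-1}=0$ and $\bar\sigma_k=\beta\bar\sigma_{k-1}+(1-\beta)\sigma_k$. Then

$$w_k=\Big(\frac{1+\lambda}2(1-\beta^{k+1})+\frac{1-\lambda}2\sigma_k\bar\sigma_k\Big)\langle\nu,u\rangle+\frac\kappa2\big(\sigma_k-\bar\sigma_k-\beta^{k+1}\sigma_k\big).$$

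We have $1-\beta^{k+1}\ge1-\beta$. The identity

$$2(1-\beta)\sigma_k\bar\sigma_k=(1-\beta)^2+\bar\sigma_k^2-\beta^2\bar\sigma_{k-1}^2$$

gives $\sum_{k<K}\sigma_k\bar\sigma_k\ge(1-\beta)K/2$. Finally, $\sigma_k-\bar\sigma_k=\frac\beta{1-\beta}(\bar\sigma_k-\bar\sigma_{k-1})$ telescopes. The terms containing $\kappa$ therefore sum to at most $\beta|\kappa|/(1-\beta)$ in absolute value. □

#### 6.1.3 Proof of Theorem 3.3

*Proof.* We use an auxiliary parameter $\eta\in(0,1)$. Constants $C$ are independent of $t$, $T$ and $\eta$, while $C_\eta$ may depend on $\eta$.

Choose $K_0$ so that both $|\rho(x_{t+1})-\rho(x_t)|$ and $|\rho_t^\sharp-\rho(x_t)|$ are at most $K_0\alpha_t$. Put

$$\gamma_t=\|\operatorname{grad}F(x_t)\|,\qquad \chi_t=\mathbf 1\{|\rho(x_t)|\le K_0\alpha_t\}.$$

A switch at step $t$ requires $\chi_t=1$. Define

$$\mathcal A=\sum_{t\le T}\alpha_t\mathbb E\gamma_t^2,\qquad \mathcal X=\sum_{t\le T}\alpha_t\mathbb E[\chi_t\gamma_t],\qquad \mathcal R=1+\sum_{t\le T}\alpha_t^2 .$$

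For $\varphi=F$ we have $\mathbb E_t[A_tH_{t-1}g_t]\ge h_{t-1}\gamma_t^2$. Since $F_t^\sharp$ is bounded, Lemma 6.1 and (5) give

$$\mathcal A\le C(\mathcal R+\mathcal X). \tag{8}$$

It remains to bound $\mathcal X$.

**Step 1: a potential for departures from the seam.** Let $\mu=-\langle\operatorname{grad}\rho,\operatorname{grad}F\rangle$. By Nash's isometric embedding theorem, we may regard $\operatorname{grad}F$ as a smooth map into a Euclidean space. Set

$$\ell_t=[\rho_t^\sharp-2K_0\alpha_t]_+,\qquad \omega_t=\eta\|(\operatorname{grad}F)^\sharp_t\|+\mu_t^\sharp,\qquad D_t=\mathbb E_t[\ell_{t+1}-\ell_t].$$

Both $\ell_t$ and $\omega_t$ change by at most $C\alpha_t$ in one step, and

$$|\omega_t-\eta\gamma_t-\mu(x_t)|\le C\alpha_t. \tag{9}$$

Lemma 6.1 and Jensen's inequality for the norm yield

$$\mathbb E_t[\omega_{t+1}-\omega_t]\ge-C(\alpha_t\gamma_t+\alpha_t\chi_t+\mathbb E_tr_t). \tag{10}$$

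If $\ell_t=0$, then $D_t\ge0$. If $\ell_t>0$, then $\chi_t=0$ and $\ell_{t+1}-\ell_t\ge\rho^\sharp_{t+1}-\rho^\sharp_t$. In either case, Lemma 6.1 and (5) give

$$[-D_t]_+\le C\big(\alpha_t[-\mu(x_t)]_++\alpha_t\phi(t)\gamma_t+\mathbb E_tr_t\big). \tag{11}$$

Consider the function

$$\Phi(\omega,\ell)=\frac{\eta^2}{2}\Big([\omega]_+^2-[\omega-\ell/\eta^2]_+^2\Big).$$

Its gradient is $C_\eta$-Lipschitz. Write $\Phi_t=\Phi(\omega_t,\ell_t)$. At $(\omega_t,\ell_t)$ its partial derivatives satisfy

$$0\le\partial_\omega\Phi\le\eta^2[\omega_t]_+,\qquad \Pi_t:=\partial_\ell\Phi=[\omega_t-\ell_t/\eta^2]_+\le[\omega_t]_+ .$$

Taylor's formula gives

$$\Pi_t[D_t]_+\le\mathbb E_t[\Phi_{t+1}-\Phi_t]-\partial_\omega\Phi\cdot\mathbb E_t[\omega_{t+1}-\omega_t]+\Pi_t[-D_t]_++C_\eta\alpha_t^2 .$$

Insert (9)–(11), and use $|\mu(x_t)|\le C\gamma_t$ together with $[\eta\gamma_t+\mu(x_t)]_+[-\mu(x_t)]_+\le\eta^2\gamma_t^2$. We obtain

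$$\Pi_t[D_t]_+\le\mathbb E_t[\Phi_{t+1}-\Phi_t]+C(\eta^2+\phi(t))\alpha_t\gamma_t^2+C\eta^2\alpha_t\chi_t\gamma_t+C_\eta\mathbb E_tr_t .$$

The sequence $\Phi_t$ is bounded, and $\phi(t)\le\eta^2$ for all but $C_\eta$ indices. Summing gives

$$\sum_{t\le T}\mathbb E\big[\Pi_t[D_t]_+\big]\le C\eta^2(\mathcal A+\mathcal X)+C_\eta\mathcal R. \tag{12}$$

**Step 2: escape has positive probability.** We claim that there are $K$ and $t_0$, independent of $\eta$, such that

$$t\ge t_0,\quad\chi_t=1,\quad\mu(x_t)\ge0\quad\Longrightarrow\quad\mathbb E_t\ell_{t+K}\ge N^{-K}\alpha_t. \tag{13}$$

For large $t$, such a point $x_t$ is within $C\alpha_t$ of some $\bar x\in S$. Let $\mu_i=-\langle\operatorname{grad}\rho,\operatorname{grad}f_i\rangle$. By Assumption 3.2 and compactness, $\max_i|\mu_i|\ge c_1>0$ near $S$. The numbers $\mu_i(x_t)$ have nonnegative mean, so one of them is at least $c_1/N$. For this index $i$ and large $t$, we have $\mu_i(\bar x)\ge c_1/(2N)$.

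With conditional probability $N^{-K}$, the next $K$ samples all equal $i$. On this event, let $\sigma_k$ be the side of $x_{t+k}$, and define $w_k$ as in Lemma 6.2 with $u=-\operatorname{grad}f_i(\bar x)$. For $k<K$, (4) and (5) give

$$\rho(x_{t+k+1})-\rho(x_{t+k})=h_{t+k}\big(w_k+O(\beta^{k})+o(1)\big).$$

The $O(\beta^k)$ term comes from $m_{t-1}$. The $o(1)$ term tends to zero uniformly as $t\to\infty$ with $K$ fixed.

Since $h_t$ is nonincreasing, summation by parts and Lemma 6.2 give

$$\sum_{k<K}h_{t+k}w_k\ge\frac{(1-\beta)c_1}{4N}\sum_{k<K}h_{t+k}-Ch_t .$$

By (5), for $t\ge K$ it follows that

$$\rho(x_{t+K})-\rho(x_t)\ge(c_2K-C-o(1))\alpha_t,$$

where $c_2>0$ and $C$ do not depend on $K$. Choose $K$, and then $t_0$, so that the right side is at least $(4K_0+1)\alpha_t$. On the event under consideration we then have $\ell_{t+K}\ge\alpha_t$, which proves (13).

**Step 3: conclusion.** Under the hypotheses of (13), $\ell_t=0$. By (9) and the bound on one-step changes, $\Pi_k\ge[\eta\gamma_t-C_\eta\alpha_t]_+$ for $t\le k<t+K$. Moreover,

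$$\mathbb E_t\sum_{k=t}^{t+K-1}[D_k]_+\ge\mathbb E_t\ell_{t+K}.$$

Therefore

$$\mathbb E_t\sum_{k=t}^{t+K-1}\Pi_k[D_k]_+\ge N^{-K}\alpha_t(\eta\gamma_t-C_\eta\alpha_t).$$

Sum over those $t\in[t_0,T-K]$ that satisfy the hypotheses, take expectations, and apply (12). Each index $k$ is counted at most $K$ times. Times with $\mu(x_t)<0$ are handled by the same argument with $-\rho$ in place of $\rho$, since exchanging the two sides preserves transparency. The omitted times contribute a constant. Hence

$$\eta\mathcal X\le C\eta^2(\mathcal A+\mathcal X)+C_\eta\mathcal R .$$

Together with (8), this gives $\mathcal X\le C\eta\mathcal X+C_\eta\mathcal R$. Fix $\eta$ with $C\eta\le1/2$. Then $\mathcal X=O(\mathcal R)$, and (8) gives (6). □

#### 6.1.4 Proof of Proposition 3.6

*Proof.* (i) Between selecting a frame and abandoning it, the iterate travels at least a fixed positive distance. Thus consecutive switches $s<t$ satisfy $\sum_{k=s+1}^t\alpha_k\ge c>0$, where we take $s=0$ for the first switch. Since the stepsizes decrease,

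$$\alpha_t\le c^{-1}\sum_{k=s+1}^t\alpha_k^2 .$$

For $\varphi=F$, this implies $\sum_{t\le T}|\Delta_t|\le C\sum_{t\le T}\alpha_t^2$. The derivation of (8) now gives (6).

(ii) For any frame, $F(x_{t+1})\le F(x_t)-g_t^TH_tm_t+C\alpha_t^2$. Square the identity $\beta m_{t-1}=m_t-(1-\beta)g_t$ in the norm defined by $H_t$. Since $\beta^2H_t\preceq H_{t-1}$,

$$2(1-\beta)g_t^TH_tm_t\ge(1-\beta)^2g_t^TH_tg_t+m_t^TH_tm_t-m_{t-1}^TH_{t-1}m_{t-1}.$$

Summing and applying (5) proves (6). □

### 6.2 Construction of the Trap

#### 6.2.1 Lemma 6.3

We first analyze a scalar model of the motion normal to the seam. Given numbers $\xi_1,\dots,\xi_N$, arbitrary indices $i_t$ and signs $\sigma_t$, let $p_0=q_0=0$ and

$$\begin{aligned}p_t&=\beta p_{t-1}+(1-\beta)\xi_{i_t}\mathbf 1\{\sigma_t=-1\},\\ q_t&=\beta q_{t-1}+(1-\beta)\xi_{i_t}\mathbf 1\{\sigma_t=1\}.\end{aligned}$$

These record the momentum collected on the two sides. Let $\kappa=\delta$ in the twisted case and $\kappa=-1$ in the mirror case, where $\delta>0$ is chosen below. Consider real numbers $y_t$ with $\sigma_ty_t\ge0$ such that, for $t_0\le t<\tau$,

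$$y_{t+1}-y_t=k_t\cdot\begin{cases}\delta p_t+\kappa q_t+e_t,&\sigma_t=-1,\\-p_t+\delta q_t+e_t,&\sigma_t=1,\end{cases}\qquad |e_t|\le\delta^2. \tag{14}$$

Here $\tau\le\infty$, and the positive weights satisfy $c_0k_{t-1}\le k_t\le k_{t-1}$ for $t_0<t<\tau$.

**Lemma 6.3.** *Let $\beta$ be as in Theorem 3.4, and let $c_0\in(0,1)$. There are numbers $\xi_i$ with $\xi_1>0$ and $\sum_i\xi_i=0$, an integer $J$, and $\delta,\iota>0$ such that the following holds. If $\sigma_t=-1$ for all $t\le t_0+J$, then every $t<\tau$ with $\sigma_t=1$ satisfies*

$$\sigma_{t-1}=\sigma_{t+1}=-1,\qquad y_t\le3\delta k_{t-1},\qquad (1+\delta)p_{t-1}+(\delta-\kappa)(\xi_{i_t}-q_{t-1})\ge\iota. \tag{15}$$

*Proof.* Call $t$ a *visit* if $\sigma_t=1$. Call a visit *fresh* if the preceding $J$ signs are negative. The first visit is fresh. It suffices to show that a fresh visit satisfies the two inequalities in (15), and that $y_{t+j}<0$ for $1\le j\le J$ with $t+j\le\tau$. Every visit is then fresh by induction.

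*Twisted case.* Choose $J$ so large that $L=\lceil(2J+3)/(1-\beta)\rceil$ satisfies $(L+1)\beta^J\le1/2$. Take $N=L+1$ and

$$\xi_1=\dots=\xi_L=1,\qquad \xi_N=-L .$$

Since $p_s+q_s\le1$, a step $s$ on the negative side increases $y$ by at most $2\delta k_s$. If that step uses $\xi_N$, then $p_s+q_s\le-2J-2$, so $y$ decreases by at least $(2J+1)\delta k_s$. The following $J-1$ steps cannot recover this loss.

Consequently, the $J$ steps before a fresh visit $t$ all use the value $1$. Hence

$$p_{t-1}\ge1-(L+1)\beta^J\ge\tfrac12,\qquad y_t\le2\delta k_{t-1}.$$

This gives both inequalities with $\iota=1/2$. Since $p_t=\beta p_{t-1}$ and $q_t\le1$, step $t$ changes $y$ by at most $k_t(-\beta/2+2\delta)$. For small $\delta$, induction on $j$ gives

$$y_{t+j}\le k_t\big(-\beta/2+2\delta(c_0^{-1}+j)\big)<0,\qquad 1\le j\le J .$$

*Mirror case.* Take $(\xi_1,\xi_2,\xi_3)=(2,-1,-1)$ and $J=\lceil\delta^{-1/2}\rceil$. Then $p_s,q_s\in[-1,2]$. For small $\delta$, a fresh visit satisfies $|q_{t-1}|\le2\beta^J\le\delta^2$.

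If $\xi_{i_{t-1}}=-1$, then $p_{t-1}\le-(1-3\beta)$. When $2\delta<1-3\beta$, step $t-1$ would strictly decrease $y$, which is impossible. So $\xi_{i_{t-1}}=2$ and $p_{t-1}\ge2-3\beta$. We obtain $y_t\le3\delta k_{t-1}$ and

$$(1+\delta)(p_{t-1}+\xi_{i_t}-q_{t-1})\ge1-3\beta-\delta^2\ge\iota:=(1-3\beta)/2 .$$

Step $t$ changes $y$ by at most $k_t(-\beta(2-3\beta)+3\delta)$. Also $q_t\ge-(1-\beta)-\delta^2$. While the signs remain negative, step $t+j$ therefore increases $y$ by at most $k_t((1-\beta)\beta^j+3\delta)$. Since $\sum_{j\ge1}(1-\beta)\beta^j=\beta$,

$$y_{t+j}\le k_t\big(-\beta(1-3\beta)+3\delta(c_0^{-1}+J)\big),\qquad1\le j\le J .$$

The right side is negative for small $\delta$, because $\delta J\to0$. □

#### 6.2.2 Proof of Theorem 3.4

*Proof.* Rescale $\rho$ so that $\|\nu\|=1$, and apply Lemma 6.3 with $c_0=1/(4\sqrt d)$. By the definitions of twisted and mirror points, there is a vector $u$ with

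$$\langle\nu,u\rangle=\delta,\qquad\langle\nu,Qu\rangle=-1,\qquad\langle\nu,Q^Tu\rangle=\kappa. \tag{16}$$

We will choose, in this order, a large $\Lambda\ge1$, a small $\theta>0$, a large $t_0$ and a small $\alpha$. Constants in $O(\cdot)$ depend only on the manifold, the frame and $\beta$. Constants $C,c',c''$ may depend on everything except $\alpha$ and time.

**Step 1: the problem.** Let $\zeta=\operatorname{Exp}_{\bar x}^{-1}$ and set

$$z_i=\operatorname{Exp}_{\bar x}(\theta\xi_iu+\theta^3\nu),\qquad U=\{\|\zeta\|\le\theta^2\},\qquad U_0=\{\|\zeta\|<\theta^2/2,\ \rho<0\}.$$

In these coordinates, the gradient of $\frac12d(\cdot,\operatorname{Exp}_{\bar x}w)^2$ is smooth in $(\zeta,w)$. It equals $-w$ at $\zeta=0$, and its derivative in $\zeta$ at $(0,0)$ is the identity. Thus, on $U$,

$$\begin{aligned}D\zeta[\operatorname{grad}f_i]&=-\theta\xi_iu+O(\theta^2),\\ D\zeta[\operatorname{grad}F]&=\zeta-\theta^3\nu+O(\theta\|\zeta\|),\\ \rho&=\langle\nu,\zeta\rangle+O(\|\zeta\|^2).\end{aligned} \tag{17}$$

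For small $\theta$, the Hessians of the $f_i$ are close to the identity on $U$, and $\operatorname{grad}F$ points outward on $\partial U$. This proves part 1.

Considering separately $\|\zeta\|\ge2\theta^3$ and $\|\zeta\|<2\theta^3$ in (17), we also get

$$\|\operatorname{grad}F\|\ge c:=\theta^3/4\quad\text{on }U\cap\{\rho\le\theta^3/2\}. \tag{18}$$

**Step 2: the seam is a wall.** Let $\tau$ be the first time at which $x_t\notin U$, and let $G=\max_i\max_U\|\operatorname{grad}f_i\|$. By (17), an index $i^*$ maximizing $|\xi_i|$ satisfies $\|\operatorname{grad}f_{i^*}\|\ge G/\sqrt2$ on $U$.

Choose $n_0\ge1$ with $\beta_2^{n_0}\le1/2$. Let $E$ be the event that $i^*$ is drawn $n_0$ times in succession before time $t_0$. Take $t_0$ so large that $\phi(t_0-1)\le\varepsilon\theta$ and $\mathbb P(E)$ is as close to one as desired. For small $\alpha$, the first $t_0+J$ iterates lie in $U_0$.

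From now on we work on $E$. At the end of the run of $i^*$, the entries of $v_t$ sum to at least $G^2/4$. Hence

$$G/(2\sqrt d)\le\|s_t\|_\infty\le G\qquad(t_0\le t<\tau),$$

and the weights $k_t=\theta h_t$ satisfy $c_0k_{t-1}\le k_t\le k_{t-1}$ for $t_0<t<\tau$.

Let $y_t=\rho(x_t)$, and let $\sigma_t$ be the side of $x_t$. By (17), for $t<\tau$,

$$m_t=-\theta\big(p_t(B^-_{\bar x})^\flat u+q_t(B^+_{\bar x})^\flat u+O(\theta)\big). \tag{19}$$

Together with (5) and (16), this gives the recursion (14) with $|e_t|\le O(\theta)+C\alpha\le\delta^2$. Lemma 6.3 applies. In particular, for small $\alpha$ we have $\rho(x_t)\le\theta^3/2$ for all $t<\tau$. By (18), it remains to prove that $\mathbb P(E\cap\{\tau<\infty\})\to0$.

**Step 3: a potential that absorbs the crossings.** We add a boundary correction to the squared distance, as is done for obliquely reflected diffusions (Lions & Sznitman, 1984). Let $\psi$ be smooth, with $0\le\psi'\le1$, $\psi(s)=s$ for $|s|\le1/2$, and $\psi'(s)=0$ for $|s|\ge1$. Apply Lemma 6.1 to

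$$W=\tfrac12\|\zeta\|^2+\Lambda\theta^5\psi(\rho/\theta^3).$$

By (15), a visit $t<\tau$ to the positive side produces exactly two switches, at steps $t-1$ and $t$. Using $m_t-m_{t-1}=(1-\beta)(g_t-m_{t-1})$, we find

$$\Delta_{t-1}+\Delta_t\le\beta\,DW(x_t)\big[(B^+_{x_t}-B^-_{x_t})H_t(g_t-m_{t-1})\big]+Cr_t .$$

At this point $DW=\Lambda\theta^2D\rho+O(\theta^2)$. By (16), (17) and (19), the first term on the right equals

$$\beta k_t\theta^2\Big(-\Lambda\big[(1+\delta)p_{t-1}+(\delta-\kappa)(\xi_{i_t}-q_{t-1})\big]+O(1)+O(\Lambda\theta)\Big).$$

The expression in square brackets is at least $\iota$ by (15). Taking $\Lambda$ large and then $\theta$ small gives

$$\Delta_{t-1}+\Delta_t\le Cr_t. \tag{20}$$

Wherever $\psi'(\rho/\theta^3)\ne0$, (17) gives $D\rho[\operatorname{grad}F]=O(\theta^3)$. Consequently,

$$DW[\operatorname{grad}F]=\|\zeta\|^2+O(\Lambda\theta^5)\quad\text{on }U .$$

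Also $\|DW\|\,\|\operatorname{grad}F\|=O(\Lambda\theta^4)$, and $\|H_{t-1}-h_{t-1}I\|\le\theta h_{t-1}$ for $t\ge t_0$. Thus, if $t_0\le t<\tau$ and $\|\zeta(x_t)\|\ge\theta^2/2$,

$$\mathbb E_t[A_tH_{t-1}g_t]\ge h_{t-1}\theta^4/8\ge c'\alpha_t. \tag{21}$$

**Step 4: confinement for all time.** Define the martingale differences

$$M_t=-\mathbf 1\{t<\tau\}A_tH_{t-1}(g_t-\mathbb E_tg_t),\qquad |M_t|\le C\alpha_t .$$

Suppose that $E$ holds and $\tau<\infty$. Let $s-1$ be the last time before $\tau$ at which $\|\zeta\|<\theta^2/2$. For small $\alpha$ we have $t_0<s<\tau$, and

$$W^\sharp_\tau-W^\sharp_s\ge\tfrac38\theta^4-2\Lambda\theta^5-C\alpha\ge\tfrac14\theta^4 .$$

Sum Lemma 6.1 over $s\le t<\tau$, using (21) and pairing the switches by (20). At most two switches are unpaired, and each contributes at most $C\alpha$. Since $\sum r_t\le\alpha\sum\alpha_t+d\alpha/\varepsilon$, we obtain, for small $\alpha$,

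$$\sum_{t=s}^{\tau-1}\big(M_t-c'\alpha_t/2\big)\ge\theta^4/8. \tag{22}$$

Now fix a deterministic $s$ and put $\lambda_s=c'/(C^2\alpha_s)$, with $C$ taken from the bound on $|M_t|$. By Hoeffding's lemma,

$$\exp\Big(\lambda_s\sum_{t=s}^{k}(M_t-c'\alpha_t/2)\Big)$$

is a nonnegative supermartingale in $k$. By the maximal inequality, the probability that the sum ever reaches $\theta^4/8$ is at most $e^{-\lambda_s\theta^4/8}$. A union bound over $s$ and (22) give

$$\mathbb P(E\cap\{\tau<\infty\})\le\sum_{s\ge1}\exp(-c''s^b/\alpha)\longrightarrow0\qquad(\alpha\to0).$$

Since $\mathbb P(E)$ was arbitrarily close to one, (7) follows. □

#### 6.2.3 Proof of Corollary 3.5

*Proof.* Theorem 3.3 shows that 1 implies 2. Dividing (6) by $\sum_{t\le T}\alpha_t$ and letting $T\to\infty$ gives $\mathbb E\inf_t\|\operatorname{grad}F(x_t)\|^2=0$. So 2 implies 3.

If 1 fails, apply Theorem 3.4 with $\beta=1/4$, and extend the $f_i$ smoothly from $U$ to $\mathcal M$. By (16), (17) and $\xi_1>0$, we have $\langle\operatorname{grad}f_1,\operatorname{grad}\rho\rangle<0$ on $U$.

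Let $\vartheta\ge0$ be a smooth function vanishing exactly on $U$, and replace $f_1$ by $f_1-\Lambda'\vartheta\rho$. On $S$, this subtracts $\Lambda'\vartheta\operatorname{grad}\rho$ from the gradient. By compactness, the inner product is negative on all of $S$ when $\Lambda'$ is large. Assumption 3.2 now holds, and the problem is unchanged on $U$. By (7), statement 3 fails for small $\alpha$. □

### 6.3 Proof of Theorem 4.1

*Proof.* Write a tangent vector as $X\Omega+Z$, where $\Omega^T=-\Omega$ and $X^TZ=0$. At a seam point the jump is

$$Q(X\Omega+Z)=X\Omega+\Theta Z,\qquad\Theta=X_\perp^+(X_\perp^-)^T .$$

For $\rho=X_{11}$, the normal is

$$\nu=X\operatorname{skew}(X^Te_1e_1^T)+(I-XX^T)e_1e_1^T. \tag{23}$$

If $p=2$, $X_{11}=0$ and $0<|X_{12}|<1$, then both terms in (23) are nonzero.

*The cases $p=n$ and $p=1$.* For $p=n$ there is no complement, so the frame is smooth and we may take $S$ empty. For $p=1$, the frames with $\varsigma_1=\pm1$ are smooth on $\{\pm X_{11}>-1\}$, so Assumption 3.1 holds with $\rho=X_{11}$. On the seam, $\nu=e_1$, $X\perp e_1$ and $P_1^\pm X=\mp e_1$. Thus $Q\nu=-\nu$, and the point is transparent.

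*The manifold $\mathrm{St}(4,2)$.* Take $X=[x\ \ y]$ and the orthonormal basis $w_1,w_2$ of its complement, where

$$x=\tfrac{(0,1,1,0)^T}{\sqrt2},\quad y=\tfrac{(1,0,0,1)^T}{\sqrt2},\quad w_1=\tfrac{(1,0,0,-1)^T}{\sqrt2},\quad w_2=\tfrac{(0,1,-1,0)^T}{\sqrt2}.$$

For $\varsigma_1=\pm1$, formula (3) gives

$$P_1y=\big(0,\mp\tfrac12,\mp\tfrac12,\tfrac1{\sqrt2}\big)^T,\qquad P_1w_1=\big(0,\mp\tfrac12,\mp\tfrac12,-\tfrac1{\sqrt2}\big)^T,\qquad P_1w_2=w_2 .$$

The second pivot is $\mp1/2$. Hence $\varsigma_2=\mp1$ near $X$ on the respective sides, and $X$ is a seam point. The second reflection is $P_2=I-\frac23vv^T$ with $v=(0,\mp\frac32,\mp\frac12,\frac1{\sqrt2})^T$. Reading the last two entries of $P_2P_1w_j$ gives

$$(X_\perp^\pm)^Tw_1=\tfrac13(\mp1,-2\sqrt2)^T,\qquad(X_\perp^\pm)^Tw_2=\tfrac13(-2\sqrt2,\pm1)^T .$$

In the basis $w_1,w_2$ it follows that

$$\Theta=\frac19\begin{pmatrix}7&4\sqrt2\\-4\sqrt2&7\end{pmatrix}.$$

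Thus $Q$ has the three distinct eigenvalues $1$ and $(7\pm4\sqrt2\,\mathrm i)/9$. By (23), $\nu$ has a nonzero component in each of the three complex eigenspaces. The Vandermonde determinant shows that $Q^{-1}\nu,\nu,Q\nu$ are linearly independent, so $X$ is twisted.

*The manifold $\mathrm{St}(3,2)$.* Take $x=(0,0,1)^T$ and $y=(1,1,0)^T/\sqrt2$. The second pivot is $1/\sqrt2$ on both sides, so only $\varsigma_1$ changes. The matrix

$$P_1P_2=[-\varsigma_1x,\ -\varsigma_2y,\ X_\perp]$$

has determinant one, which forces $X_\perp^+=-X_\perp^-$. Hence $Q=Q^T$, and $Q$ fixes the first term of (23) while negating the second. This is a mirror point.

*General $n$ and $p$.* Let $X_0$ be the example in $\mathrm{St}(4,2)$ if $p\le n-2$, and the example in $\mathrm{St}(3,2)$ if $p=n-1$. Embed the small manifold by $Y\mapsto\operatorname{diag}(I_{p-2},Y)$, appending zero rows as needed.

At the image of $X_0$, the first $p-2$ pivots equal one, and the corresponding reflections do not affect the block $Y$. Thus $\rho=\pi_{p-1}$ is smooth nearby and restricts to $Y_{11}$. The last pivot is nonzero on both sides, so the image of $X_0$ is a seam point.

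The tangent space of the embedded copy is invariant under $Q$, which acts on it as computed above. The orthogonal projection onto this space commutes with $Q$ and $Q^T$, and it sends $\nu$ to the normal of the small example. The linear independence found there therefore persists. If $p\le n-2$, the point is twisted. If $p=n-1$, the complement is one-dimensional, so $Q=Q^T$ and the point is a mirror point. □
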